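# A Short Proof of Strong Convergence of a Hybrid Algorithm for Variational Inclusions, Generalized Equilibrium Problems, and Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Cholamjiak and Suantai in real Hilbert spaces. One elementary lemma, applied backwards through an iteration, carries the limit of the iterates to the intermediate points. The three constraints then pass directly to the limit. We assume that, along a subsequence, all weights of the $W$-mappings stay away from $0$ and all but the last stay away from $1$. This is weaker than the condition used tacitly in the original proof, and an example shows that some condition on the weights is necessary.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\operatorname{Fix}(T)$ is the fixed point set of $T:C\to C$. We call $T$

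1. *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ whenever $x\in C$ and $p\in\operatorname{Fix}(T)$;
2. *fixed-point closed* if $v_n\to q$ and $Tv_n\to q$ together imply $Tq=q$.

Arrows denote norm convergence. Continuous mappings, and in particular Lipschitz mappings, are fixed-point closed.

Mann's iteration [1] can fail to converge in norm even for nonexpansive mappings [2]. Nakajo and Takahashi [3] obtained norm convergence by adding a projection step. Takahashi, Takeuchi, and Kubota [4] introduced the variant that projects the initial point onto a decreasing sequence of sets.

Given $F:C\times C\to\mathbb R$ and a proper function $\varphi:C\to\mathbb R\cup\{\infty\}$, the *generalized equilibrium problem* asks for $p\in C$ with

$$F(p,y)+\varphi(y)\ge\varphi(p),\quad\forall y\in C.\tag{1.1}$$

Its solution set $\mathrm{GEP}(F,\varphi)$ lies in $\operatorname{dom}\varphi=\{x\in C:\varphi(x)<\infty\}$. The case $\varphi=0$ is the equilibrium problem [5], which Tada and Takahashi [6] combined with the method of [3].

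A mapping $A$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on its domain. It is then $(1/\alpha)$-Lipschitz. For a maximal monotone $M:H\to2^H$, we write $I(A,M)$ for the solution set of the *variational inclusion* $0\in Ap+Mp$, and $J_{M,\lambda}=(I+\lambda M)^{-1}$ for $\lambda>0$.

Mappings $T_1,\dots,T_N:C\to C$ and weights $\beta_{n,k}\in[0,1]$ determine the *$W$-mappings* of Atsushiba and Takahashi [7]:

$$U_{n,0}=I,\qquad U_{n,k}=(1-\beta_{n,k})I+\beta_{n,k}T_kU_{n,k-1}\quad(1\le k\le N),\qquad W_n=U_{n,N}.\tag{1.2}$$

To approximate a point of

$$\Omega=\bigcap_{k=1}^N\operatorname{Fix}(T_k)\cap\mathrm{GEP}(F,\varphi)\cap I(A,M),$$

Cholamjiak and Suantai [8] start from $x_0\in H$, $C_1=C$, and $x_1=P_Cx_0$. For $n\ge1$ they define $u_n\in C$ and the remaining iterates by

$$\begin{aligned}
&F(u_n,y)+\varphi(y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge\varphi(u_n),\quad\forall y\in C,\\
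&y_n=\alpha_nx_n+(1-\alpha_n)W_nu_n,\\
&z_n=J_{M,\lambda_n}(y_n-\lambda_nAy_n),\\
&C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|y_n-z\|\le\|x_n-z\|\},\\
&x_{n+1}=P_{C_{n+1}}x_0.
\end{aligned}\tag{1.3}$$

Here $P_Dx$ denotes the unique point of $D$ nearest to $x$. Their main result follows; conditions (A1)–(A5) are listed in Section 2.

**Theorem 1.1** (see [8, Theorem 3.1]). *Suppose that $F$ satisfies (A1)–(A5), $\varphi$ is proper, convex, and lower semicontinuous, $A:H\to H$ is $\alpha$-inverse strongly monotone, $M$ is maximal monotone, each $T_k$ is quasi-nonexpansive and Lipschitz, and $\Omega\ne\emptyset$. Suppose also that $C$ is bounded or that the coercivity condition (B1) of [8] holds. Let $0\le\alpha_n\le a<1$, $r_n\ge b>0$, and $0<c\le\lambda_n\le d<2\alpha$. Let $\sum_k\beta_{n,k}=1$ and*

$$\beta_{n,k}\to\beta_k,\qquad 0<\beta_k<1\quad(k<N),\qquad 0<\beta_N\le1.\tag{1.4}$$

*Then $x_n,y_n,z_n,u_n\to P_\Omega x_0$.*

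Condition (1.4) is not printed in the statement in [8]. It enters the proof there through Lemmas 2.6 and 2.7, and the statement is false if it is simply omitted (Example 3.2).

We prove Theorem 1.1 under weaker hypotheses and without quoting any lemma of [8]. The simplification comes from the fact that the step defining $y_n$ and each layer of $W_n$ have the same form, so that one short lemma handles all of them. We need no limiting $W$-mapping and no description of the fixed points of a composite mapping.

Several ingredients come from earlier work.

- Testing the shrinking sets at the limit of the projections is an idea found in [9, 10]. See also [11], where fixed-point closedness replaces demiclosedness.
- Lemma 2.3 is an elementary form of the mechanism behind strongly nonexpansive mappings and sequences [12, 13].
- Layer-by-layer estimates are customary for $W$-mappings. See [7], and [14] for nonconvergent weights.
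- The closed graph argument for $M$ is standard; it appears, for instance, in [15].
- Lemma 2.2 follows the usual KKM approach to equilibrium problems; compare [5, 16].

A scheme related to (1.3), for generalized mixed equilibrium problems, is studied in [17].

## 2. Preliminaries and Lemmas

We use the following textbook facts [18]. If $D\subset H$ is nonempty, closed, and convex, then $P_Dx$ exists for every $x\in H$, and

$$\|z-P_Dx\|^2+\|P_Dx-x\|^2\le\|z-x\|^2,\quad\forall z\in D.\tag{2.1}$$

For $x,w\in H$ and $t\in[0,1]$,

$$\|(1-t)x+tw\|^2=(1-t)\|x\|^2+t\|w\|^2-t(1-t)\|w-x\|^2.\tag{2.2}$$

A proper lower semicontinuous convex function is weakly lower semicontinuous and has a continuous affine minorant. The resolvents of a maximal monotone operator are single-valued, nonexpansive, and defined on all of $H$.

The conditions on $F$ are those of [8]. For all $x,y\in C$:

- (A1) $F(x,x)=0$;
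- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $F(\cdot,y)$ is weakly upper semicontinuous;
- (A4) $F(x,\cdot)$ is convex;
- (A5) $F(x,\cdot)$ is lower semicontinuous.

The first two lemmas serve only to show that (1.3) defines $u_n$.

**Lemma 2.1** (Fan [19]). *Let $D$ be a nonempty subset of a Hausdorff topological vector space, and let $K(y)$, $y\in D$, be compact subsets of that space. If the convex hull of each finite set $\{y_1,\dots,y_m\}\subset D$ lies in $\bigcup_jK(y_j)$, then $\bigcap_{y\in D}K(y)\neq\emptyset$.*

**Lemma 2.2.** *Let $F$ satisfy (A1)–(A5), and let $\varphi$ be proper, convex, and lower semicontinuous. For $x\in H$ and $r>0$, exactly one $u\in C$ satisfies*

$$F(u,y)+\varphi(y)+\frac1r\langle y-u,u-x\rangle\ge\varphi(u),\quad\forall y\in C.\tag{2.3}$$

*Moreover, $\varphi(u)<\infty$.*

*Proof.* Only $y\in D:=\operatorname{dom}\varphi$ need be considered. For such $y$, the points satisfying the inequality form the set

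$$K(y)=\Big\{u\in C:\varphi(u)-F(u,y)+\frac1r\langle u-y,u-x\rangle\le\varphi(y)\Big\}\subset D.$$

The function of $u$ on the left is weakly lower semicontinuous. It tends to $\infty$ with $\|u\|$, because $\varphi-F(\cdot,y)\ge\varphi+F(y,\cdot)$ and the latter has a continuous affine minorant. Thus $K(y)$ is weakly closed and bounded, hence weakly compact.

Let $u$ be a convex combination of $y_1,\dots,y_m\in D$. The left side of (2.3) is convex in $y$ and equals $\varphi(u)$ at $y=u$, so it is at least $\varphi(u)$ at some $y_j$. Hence $u\in K(y_j)$, and Lemma 2.1 in the weak topology gives a solution.

If $u$ and $u'$ are solutions, test each at the other and add. By (A2), $-\|u-u'\|^2/r\ge0$, so $u=u'$. □

The next lemma is the backward step.

**Lemma 2.3.** *Let $p,q\in H$ and $t_n\ge\varepsilon>0$, and let $s_n,v_n,w_n\in H$ satisfy*

$$\|w_n-p\|^2+\varepsilon\|v_n-s_n\|^2\le\|s_n-p\|^2.\tag{2.4}$$

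*If $s_n\to q$ and $(1-t_n)s_n+t_nw_n\to q$, then $w_n\to q$ and $v_n\to q$.*

*Proof.* Subtracting the two convergent sequences gives $t_n(w_n-s_n)\to0$, so $w_n\to q$. Then $\|w_n-p\|$ and $\|s_n-p\|$ have the same limit, and (2.4) gives $v_n-s_n\to0$. □

We need just one property of the $W$-mappings. Put $\beta_{n,0}=0$.

**Lemma 2.4.** *Let $T_1,\dots,T_N$ be quasi-nonexpansive with a common fixed point $p$. For $x\in C$ and $0\le k\le N$,*

$$\|U_{n,k}x-p\|^2+(1-\beta_{n,k})\|U_{n,k}x-x\|^2\le\|x-p\|^2.\tag{2.5}$$

*Proof.* The case $k=0$ is trivial. For $k\geq1$, write $w=T_kU_{n,k-1}x$ and $\beta=\beta_{n,k}$. By induction, $\|w-p\|\le\|U_{n,k-1}x-p\|\le\|x-p\|$, so (2.2) gives

$$\|U_{n,k}x-p\|^2+\beta(1-\beta)\|w-x\|^2\le\|x-p\|^2.$$

Finally, $\|U_{n,k}x-x\|^2=\beta^2\|w-x\|^2\le\beta\|w-x\|^2$. □

## 3. Strong Convergence Theorems

We replace (1.4) by the following consequence of it.

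**(W)** There is $\varepsilon\in(0,1)$ such that, for infinitely many $n$,

$$\beta_{n,k}\ge\varepsilon\quad(1\le k\le N)\qquad\text{and}\qquad\beta_{n,k}\le1-\varepsilon\quad(1\le k<N).$$

The next theorem contains Theorem 1.1, since restricting $A$ to $C$ changes neither $\Omega$ nor the iterates.

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A5), and let $\varphi:C\to\mathbb R\cup\{\infty\}$ be proper, convex, and lower semicontinuous. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, $M:H\to2^H$ maximal monotone, and $T_1,\dots,T_N:C\to C$ quasi-nonexpansive and fixed-point closed. Suppose that $\Omega\ne\emptyset$, that the weights $\beta_{n,k}\in[0,1]$ satisfy (W), and that*

$$0\le\alpha_n\le a<1,\qquad r_n\ge b>0,\qquad 0<c\le\lambda_n\le2\alpha.$$

*Then, for every $x_0\in H$, the scheme (1.3) is well defined, $P_\Omega x_0$ exists, and $x_n,y_n,z_n,u_n\to P_\Omega x_0$.*

*Proof.* There are four steps.

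*Step 1. The scheme is well defined, and each $C_n$ is a closed convex set containing $\Omega$.*

Suppose that $C_n$ is such a set, as $C_1$ is. Then $x_n$ exists, Lemma 2.2 gives $u_n$, and $y_n\in C$ and $z_n$ are defined. Squaring turns the two inequalities defining $C_{n+1}$ into affine inequalities in $z$, so $C_{n+1}$ is closed and convex.

Let $p\in\Omega$. Add the first line of (1.3) at $y=p$ to (1.1) at $y=u_n$. By (A2), $\langle p-u_n,u_n-x_n\rangle\ge0$. Together with Lemma 2.4, this gives

$$\|W_nu_n-p\|^2+\|u_n-x_n\|^2\le\|u_n-p\|^2+\|u_n-x_n\|^2\le\|x_n-p\|^2.\tag{3.1}$$

Hence $\|y_n-p\|\le\|x_n-p\|$ by convexity of the norm. Since $-Ap\in Mp$, we have $p=J_{M,\lambda_n}(p-\lambda_nAp)$, and so

$$\begin{aligned}\|z_n-p\|^2&\le\|y_n-p-\lambda_n(Ay_n-Ap)\|^2\\&\le\|y_n-p\|^2-\lambda_n(2\alpha-\lambda_n)\|Ay_n-Ap\|^2\le\|y_n-p\|^2.\end{aligned}$$

Thus $p\in C_{n+1}$.

*Step 2. The sequences $x_n,y_n,z_n,u_n$, and $W_nu_n$ have a common limit $q$.*

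Fix $p\in\Omega$. By (2.1),

$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2,\quad\forall z\in C_n.\tag{3.2}$$

The choice $z=p$ shows that $\|x_n-x_0\|$ is bounded. The choice $z=x_m$, $m\ge n$, shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. The sets $C_n$ are closed and nested, so the limit $q$ lies in all of them. In particular, $q\in C_{n+1}$ gives

$$\|z_n-q\|\le\|y_n-q\|\le\|x_n-q\|\to0.\tag{3.3}$$

By (3.1) and $y_n\to q$, Lemma 2.3 applies with $(s_n,v_n,w_n)=(x_n,u_n,W_nu_n)$, $t_n=1-\alpha_n$, and constant $1-a$. It yields $W_nu_n\to q$ and $u_n\to q$.

*Step 3. The limit $q$ belongs to $\Omega$.*

(i) *Fixed points.* In this part, $n$ runs through the infinite set given by (W). Suppose that $U_{n,k}u_n\to q$ for some $k\ge1$, as Step 2 shows for $k=N$. Put $v_n=U_{n,k-1}u_n$. Since $\|T_kv_n-p\|\le\|v_n-p\|$ and $1-\beta_{n,k-1}\ge\varepsilon$, Lemma 2.4 gives

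$$\|T_kv_n-p\|^2+\varepsilon\|v_n-u_n\|^2\le\|u_n-p\|^2.$$

Lemma 2.3, with $s_n=u_n$, $w_n=T_kv_n$, and $t_n=\beta_{n,k}$, yields $T_kv_n\to q$ and $v_n\to q$. Thus $T_kq=q$, and our supposition holds for $k-1$. By downward induction, $q$ is fixed by every $T_k$.

(ii) *Equilibrium.* Fix $y\in C$. The inner product term in the first line of (1.3) tends to $0$, since $r_n\ge b$. By lower semicontinuity of $\varphi$ and (A3),

$$\varphi(q)\le\liminf_{n\to\infty}\varphi(u_n)\le\limsup_{n\to\infty}F(u_n,y)+\varphi(y)\le F(q,y)+\varphi(y).\tag{3.4}$$

(iii) *Inclusion.* By the definition of $z_n$,

$$g_n:=\frac{y_n-z_n}{\lambda_n}-Ay_n\in Mz_n.$$

Since $\lambda_n\ge c$ and $A$ is continuous, $g_n\to-Aq$. For every $(v,g)$ in the graph of $M$, the inequality $\langle z_n-v,g_n-g\rangle\ge0$ therefore gives $\langle q-v,-Aq-g\rangle\ge0$. By maximality, $-Aq\in Mq$.

*Step 4. The limit is $P_\Omega x_0$.*

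For any $z\in\Omega$, letting $n\to\infty$ in (3.2) gives $\|q-x_0\|^2+\|z-q\|^2\le\|z-x_0\|^2$. Since $q\in\Omega$, it is the unique point of $\Omega$ nearest to $x_0$. □

**Example 3.2.** Some condition on the weights is necessary. Take $H=\mathbb R$, $C=[0,1]$, and $x_0=1$, with $F,\varphi,A,M$ all zero. Let $N=2$, $T_1=I$, and $T_2=0$, so that $\Omega=\{0\}$. Choose $\alpha_n=0$, $r_n=\lambda_n=\alpha=1$, and

$$\beta_{n,1}=1-2^{-n},\qquad\beta_{n,2}=2^{-n}.$$

Every hypothesis of Theorem 1.1 except (1.4) holds. By induction, $u_n=x_n$, $z_n=y_n=(1-2^{-n})x_n$, and $C_{n+1}=[0,(x_n+y_n)/2]$. Hence

$$x_{n+1}=\prod_{j=1}^n(1-2^{-j-1})\ge1-\sum_{j=1}^\infty2^{-j-1}=\frac12,$$

and $x_n$ does not tend to $P_\Omega x_0=0$.

## 4. Applications

The two applications in [8] follow under the same weaker hypotheses. Write

$$\mathrm{VI}(A,C)=\{p\in C:\langle Ap,y-p\rangle\ge0\ \ \forall y\in C\},\qquad\mathrm{EP}(F)=\mathrm{GEP}(F,0).$$

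**Theorem 4.1.** *Let $F,\varphi,A,T_k$ and all parameters be as in Theorem 3.1, including (W). Suppose that $\Omega_1=\bigcap_k\operatorname{Fix}(T_k)\cap\mathrm{GEP}(F,\varphi)\cap\mathrm{VI}(A,C)$ is nonempty. If (1.3) is run with $z_n=P_C(y_n-\lambda_nAy_n)$, then $x_n,y_n,z_n,u_n\to P_{\Omega_1}x_0$.*

*Proof.* The normal cone operator $M$ of $C$ is maximal monotone, with $J_{M,\lambda}=P_C$ and $I(A,M)=\mathrm{VI}(A,C)$ [18]. Apply Theorem 3.1. □

**Theorem 4.2.** *Let $F,A,M,T_k$ and all parameters be as in Theorem 3.1, including (W). Suppose that $\Omega_2=\bigcap_k\operatorname{Fix}(T_k)\cap\mathrm{EP}(F)\cap I(A,M)$ is nonempty. If (1.3) is run with $\varphi=0$, then $x_n,y_n,z_n,u_n\to P_{\Omega_2}x_0$.*

*Proof.* This is the case $\varphi=0$ of Theorem 3.1. □

**Remark 4.3.** The table shows what replaces each part of the original argument.

| In [8] | Here |
|---|---|
| Limiting mapping $W$, its Lipschitz constant and fixed point set, and $W_n\to W$ (Lemmas 2.5–2.7) | Inequality (2.5) and Lemma 2.3, which also gives $u_n\to q$ |
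| Estimates (3.8)–(3.14) for $Ay_n-Ap$ and $y_n-z_n$ | The single line (3.3) |
| Dual equilibrium problem and segment argument (3.22)–(3.27) | The single line (3.4) |
| Maximality of $M+A$ (Lemma 2.3) | The definition of maximality of $M$ |
| Closedness and convexity of the three solution sets | Not needed |
| Five quoted properties of the equilibrium resolvent (Lemma 2.2) | Unique solvability, proved without coercivity or boundedness assumptions, and (3.1) |
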